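# A Multistart Algorithm for Smooth Concave Minimization and Its Near-Optimal Oracle Complexity under Random Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a concave function of curvature at most one over a polytope that is accessed only by solving convex subproblems. The $p$ nonlinear variables lie in a known convex body $X$, and their linear costs are random. For every cost distribution with bounded support, we determine the expected number of subproblems needed for $\epsilon$-optimality, up to a factor polynomial in $p$ and $\ln(1/\epsilon)$ and a polynomial change of the tolerance. It is the supremum of the mean of $\det(I+\nabla^2\Psi)^{1/2}$ over suitably smooth convex functions $\Psi$ with gradients in $X$. A single Monte Carlo algorithm attains this bound, with linear memory and without knowing the distribution. For costs uniform on $\sigma X$ and small $\epsilon$, the answer is $(1+1/\sigma)^{p/2}$ up to a polynomial factor, and no heuristic in the same oracle model does better.

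**Key words:** Global optimization, concave minimization, multistart algorithm, oracle complexity, smoothed analysis.

## 1 Introduction

Minimizing a concave function over a polytope has been a basic problem of global optimization since the work of Tuy [15]. It is NP-hard even for a quadratic function with one negative eigenvalue [13], and it is usually solved by branch-and-bound [7]. Kuno and Shiguro [9] proposed a simplicial variant in which every relaxed problem has the same feasible set as the target problem. They used it both as an exact algorithm and as a multistart heuristic, and tested it on problems with random linear costs. They left two difficulties open: the exact algorithm is slow, and its list of simplices can grow exponentially.

Their work raises three questions. How many subproblems over the unchanged feasible set does a problem with random costs require? Can a heuristic manage with fewer? Is the list necessary?

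The results we know of do not settle these questions when the number $p$ of nonlinear variables is large. The scheme of Vavasis [16] solves a number of convex programs that grows like $\epsilon^{-p/2}$. In smoothed analysis [14], random costs have been studied for discrete problems [2], and random quadratic terms for local methods [3]. Kelner and Nikolova [8] gave smoothed polynomial bounds for quasi-concave minimization of constant rank, with a degree that grows with the rank. Instance-dependent bounds for Lipschitz optimization [1, 18] match only up to factors exponential in the dimension. Such factors conceal whether the cost is exponential at all.

In this paper, we obtain bounds with no exponential gap. Suppose that the curvature is normalized to one and the nonlinear variables lie in a convex body $X$. Let $c$ be the random cost vector, and consider

$$Q=\sup_{\Psi}\ \mathbb E\,\det\bigl(I+\nabla^2\Psi(c)\bigr)^{1/2},$$

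where $\Psi$ ranges over convex functions with gradients in $X$ and Lipschitz Hessians. We prove the following.

(i) A multistart algorithm finds an $\epsilon$-optimal solution with high probability for every $c$. Its expected number of subproblems is at most $Q$ times a polynomial in $p$ and $\ln(1/\epsilon)$. It keeps no list and does not know the distribution of $c$.

(ii) For every $X$ and every distribution with bounded support, this algorithm is optimal up to that polynomial factor and a polynomial change of $\epsilon$. The tolerance enters the formula only through the Lipschitz constant allowed for $\nabla^2\Psi$.

(iii) If $c$ is uniform on $\sigma X$ and $\epsilon$ is small, the complexity is $(1+1/\sigma)^{p/2}$ up to a polynomial factor, for exact and heuristic algorithms alike. If $c$ is uniform on the unit cube and $X$ is the unit simplex, then $Q\le e^{\sqrt p}$.

The guarantee in (i) is probabilistic. The lower bounds concern algorithms that learn the polytope only through subproblems, and the hard polytopes may have exponentially many facets.

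Several ingredients are classical. Our search is a form of simulated tempering [11] with regeneration at the highest temperature [6]. Tempering is known to mix rapidly for certain mixtures [5]; we need no mixing, and use the random path method for electrical networks [10] instead. The lower bound hides small improvements from the algorithm, in the tradition of [12], and a similar union bound over a continuous prior appears in [18]. The step that makes the two sides meet is Lemma 3.2. It bounds the cost of the search on any instance by a determinant, which we then realize as a lower bound for all algorithms.

Section 2 defines the model. Section 3 studies the relaxation and the random walk. Section 4 describes the algorithm and proves the upper and lower bounds. Section 5 evaluates them for three distributions, and Section 6 concludes the paper.

## 2 Concave minimization with random linear costs

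Let $X\subset\mathbb R^p$ be a convex body of diameter at most $R$, and fix $x^0\in X$. We consider

$$\left|\begin{array}{ll}\text{minimize}&F(x,y)=f(x)-c^{\mathsf T}x+d^{\mathsf T}y\\ \text{subject to}&(x,y)\in D,\end{array}\right.\tag{1}$$

where $D\subset X\times\mathbb R^{n-p}$ is a nonempty polytope, $f:\mathbb R^p\to\mathbb R$ is concave, and $f(x)+\|x\|^2/2$ is convex. If instead $f(x)+x^{\mathsf T}Gx/2$ is convex for some positive definite $G$, the substitution $x'=G^{1/2}x$ gives this form. We denote the optimal value by $F^*$. A feasible solution is *$\epsilon$-optimal* if its value is at most $F^*+\epsilon$.

With each $u\in\mathbb R^p$ we associate the convex program

$$\mathrm P(u)\left|\begin{array}{ll}\text{minimize}&F(x,y)+\|x-u\|^2/2\\ \text{subject to}&(x,y)\in D.\end{array}\right.$$

If $f$ is a strictly concave quadratic and we normalize by $G=-\nabla^2f$, then $\mathrm P(u)$ is the linear program obtained by linearizing $f$ at $u$. Up to a constant term, this is the relaxation of [9].

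An algorithm is given $f,c,d$ and $X$, and learns $D$ through *calls*. A call either solves some $\mathrm P(u)$ or minimizes a nonzero linear function over $D$. It returns the lexicographically smallest optimal solution. Arithmetic is exact.

Fix a distribution of $c$. The *cost* of a randomized algorithm is the supremum, over $(f,d,D)$, of its expected number of calls. Thus $(f,d,D)$ is chosen adversarially before $c$ is drawn. An algorithm is *reliable* if it returns an $\epsilon$-optimal solution with probability at least $2/3$ for every $(f,c,d,D)$. Let $N^*(\epsilon)$ be the infimum of the costs of reliable algorithms, including those designed for the given distribution.

For $M>0$, let $\mathcal F(M)$ be the set of convex $C^2$ functions $\Psi:\mathbb R^p\to\mathbb R$ whose gradients lie in $X$ and whose Hessians are $M$-Lipschitz in the operator norm. Define

$$q_\Psi(c)=\det\bigl(I+\nabla^2\Psi(c)\bigr)^{1/2},\qquad Q(M)=\sup_{\Psi\in\mathcal F(M)}\mathbb E\,q_\Psi(c),\qquad Q=\sup_{M>0}Q(M).$$

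Note that $Q(M)\ge1$. Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^p$, and $n_\tau$ is the density of $\sqrt\tau\,\xi$.

## 3 Relaxation and random walk

Let $\varphi(u)$ be the optimal value of $\mathrm P(u)$, and let $(x^*,y^*)$ be optimal for (1). Then

$$F^*\le\varphi(u)\le F^*+\|u-x^*\|^2/2.\tag{2}$$

The solution of $\mathrm P(u)$ is feasible for (1) and has value at most $\varphi(u)$. It therefore suffices to minimize $\varphi$.

### 3.1 Size of the near-optimal region

For a *temperature* $\tau>0$, define

$$K(\tau)=(2\pi\tau)^{-p/2}\int e^{-(\varphi(u)-F^*)/\tau}\,du.$$

This quantity plays the role of the number of unfathomed cells at one level of a branch-and-bound tree. To study its dependence on $c$, put

$$H(v)=\max_{(x,y)\in D}\bigl\{v^{\mathsf T}x-f(x)-\|x\|^2/2-d^{\mathsf T}y\bigr\},\qquad V_\tau(c)=\tau\ln\mathbb E_\xi\, e^{H(c+\sqrt\tau\xi)/\tau}.$$

The function $H$ is convex, Lipschitz and independent of $c$. Its gradient lies in $X$ wherever it exists. Since $\varphi(u)=\|u\|^2/2-H(c+u)$, the integral $K(\tau)$ is finite and

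$$\tau\ln K(\tau)=V_\tau(c)+F^*.\tag{3}$$

**Lemma 3.1.** *If $0<\tau\le R^2$, then $V_\tau\in\mathcal F(13R^3/\tau^2)$ and*

$$\frac{\partial}{\partial\tau}V_\tau(c)\le\frac12\ln\det\bigl(I+\nabla^2V_\tau(c)\bigr).\tag{4}$$

*Proof.* Hölder's inequality shows that $V_\tau$ is convex. Its gradient is a weighted average of gradients of $H$, and so lies in $X$.

Let $U$ have density proportional to $e^{-\varphi/\tau}$. The substitution $v=c+u$ gives

$$V_\tau(c)+\frac{\|c\|^2}2=\tau\ln\int(2\pi\tau)^{-p/2}\exp\frac{c^{\mathsf T}v-\|v\|^2/2+H(v)}{\tau}\,dv.$$

Hence $V_\tau$ is smooth, and differentiation yields

$$\nabla V_\tau(c)=\mathbb EU,\qquad I+\nabla^2V_\tau(c)=\operatorname{Cov}(U)/\tau.\tag{5}$$

Likewise, $\tau^2\nabla^3V_\tau(c)$ is the third central moment of $U$.

For a unit vector $b$, put $Z=b^{\mathsf T}(U-\mathbb EU)$. Completing the square, we have

$$\tau\ln\mathbb Ee^{sZ/\tau}=V_\tau(c+sb)-V_\tau(c)-sb^{\mathsf T}\nabla V_\tau(c)+s^2/2\le|s|R+s^2/2.$$

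Taking $s=\pm\tau/R$ gives $\mathbb Ee^{\pm Z/R}\le e^{3/2}$. Since $|a|^3\le1.35(e^a+e^{-a})$, we obtain $\mathbb E|Z|^3\le13R^3$. By Hölder's inequality, $\nabla^2V_\tau$ is therefore $13R^3/\tau^2$-Lipschitz.

Finally, the derivative of $\tau\ln\int e^{-\varphi/\tau}$ in $\tau$ is $\ln\int e^{-\varphi/\tau}+\mathbb E\varphi(U)/\tau$. This is the differential entropy $\operatorname{Ent}(U)$. The Gaussian distribution maximizes entropy for a given covariance [4], so

$$\frac{\partial}{\partial\tau}V_\tau(c)=\operatorname{Ent}(U)-\frac p2\ln(2\pi e\tau)\le\frac12\ln\det\bigl(\operatorname{Cov}(U)/\tau\bigr).$$

Together with (5), this proves (4). □

**Lemma 3.2.** *For every $(f,d,D)$ and $0<\tau\le R^2$, there is a function $\Psi\in\mathcal F(208p^4R^3/\tau^2)$ such that*

$$K(\tau)\le2\,q_\Psi(c)\qquad\text{for all }c\in\mathbb R^p.$$

*Proof.* Put $\tau'=\tau/(4p^2)$, and let $\Psi$ be the average of $V_t$ over $t\in[\tau',\tau]$. It belongs to the stated class by Lemma 3.1. From (3), (4) and the concavity of $\ln\det$,

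$$\tau\ln K(\tau)-\tau'\ln K(\tau')\le(\tau-\tau')\ln q_\Psi(c).$$

Since $\varphi\ge F^*$, we also have $K(\tau')\le(\tau/\tau')^{p/2}K(\tau)$. Therefore

$$\ln K(\tau)\le\ln q_\Psi(c)+\frac{p\ln(2p)}{4p^2-1}\le\ln q_\Psi(c)+\ln2.\qquad\square$$

### 3.2 Improving the incumbent by a random walk

Let $\tau_j=R^2(1+1/p)^{1-j}$ for $j\ge1$. A walk has three parameters: a tentative lower bound $\gamma$, a target value $\zeta>\gamma$, and a depth $J$. Put

$$k_j(u)=(2\pi\tau_j)^{-p/2}e^{-(\varphi(u)-\gamma)/\tau_j},\qquad\nu(u)=n_{\tau_1}(u-x^0).$$

The states are a root $o$ and the pairs $(j,u)$ with $1\le j\le J$ and $u\in\mathbb R^p$. From $o$, we draw $u$ with density $\nu$ and move to $(1,u)$ with probability $\min\{1,k_1(u)/\nu(u)\}$. From $(j,u)$, we choose $i=j\pm1$ with equal probabilities and proceed as follows.

- If $i=0$, move to $o$ with probability $\min\{1,\nu(u)/k_1(u)\}$.
- If $1\le i\le J$, draw $u'=u+|\tau_i-\tau_j|^{1/2}\xi$ and move to $(i,u')$ with probability $\min\{1,k_i(u')/k_j(u)\}$.

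In all other cases the state is unchanged. Each step needs at most one call.

A *walk* starts at $o$. It *succeeds* on entering $T=\{(j,u)\mid\varphi(u)\le\zeta\}$, and it *fails* if some earlier step ends at $o$.

The transition kernel $\Pi$ of the unstopped chain is reversible with respect to the finite measure

$$\mu(\{o\})=1,\qquad\mu(j,du)=2k_j(u)\,du.$$

Indeed, the flow in either direction between $o$ and $(1,u)$ has density $\min\{\nu(u),k_1(u)\}$. Between $(j,u)$ and $(j+1,u')$, it has density

$$\min\{k_j(u),k_{j+1}(u')\}\,n_{\tau_j-\tau_{j+1}}(u-u').$$

**Lemma 3.3.** *If $F^*\le\gamma+\tau_J$ and $\gamma+(p+1)\tau_J\le\zeta$, then a walk succeeds with probability at least $1/(41J)$.*

*Proof.* Let $g(s)$ be the probability of reaching $T$ before $o$ from the state $s$. Then $g(o)=0$, $g=1$ on $T$, and $g=\Pi g$ elsewhere. The success probability $\alpha=\Pi g(o)$ thus satisfies

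$$\alpha=\int(1-g)\,(I-\Pi)(1-g)\,d\mu=\frac12\iint\bigl(g(s)-g(s')\bigr)^2\mu(ds)\,\Pi(s,ds').\tag{6}$$

We test (6) on a random path. Let $u_J=x^*+\sqrt{\tau_J}\,\xi$. For $j<J$, obtain $u_j$ from $u_{j+1}$ by adding an independent Gaussian vector with density $n_{\tau_j-\tau_{j+1}}$. Then $u_j$ has density $\rho_j(u)=n_{\tau_j}(u-x^*)$. By (2) and the first hypothesis, $k_j\ge\rho_j/e$.

Markov's inequality gives $\|u_J-x^*\|^2\le2p\tau_J$ with probability at least $1/2$. In that case $(J,u_J)\in T$, by (2) and the hypotheses. Hence the increments of $g$ along the path $o,(1,u_1),\dots,(J,u_J)$ have expected sum at least $1/2$. The Cauchy–Schwarz inequality, weighted by the flow densities, now gives $1/4\le\alpha\mathcal E$, where

$$\mathcal E=\mathbb E\frac{\rho_1(u_1)}{\min\{\nu(u_1),k_1(u_1)\}}+\sum_{j=1}^{J-1}\mathbb E\frac{\rho_{j+1}(u_{j+1})}{\min\{k_j(u_j),k_{j+1}(u_{j+1})\}}.$$

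Since $\int\rho_1^2/\nu=\exp(\|x^*-x^0\|^2/\tau_1)\le e$, the first term is at most $2e$. For the others, write $a=\tau_{j+1}$ and $b=\tau_j$. From $n_a^2=(4\pi a)^{-p/2}n_{a/2}$ we obtain

$$\mathbb E\frac{\rho_{j+1}(u_{j+1})}{\rho_j(u_j)}=(4\pi a)^{-p/2}\int\frac{n_{b-a/2}}{n_b}=\Bigl(\frac ba\Bigr)^p\le e.$$

Each term of the sum is therefore at most $e(1+e)$. Thus $4\mathcal E\le4e(1+e)J<41J$. □

**Lemma 3.4.** *The expected number of steps in a walk is at most*

$$1+2\sum_{j=1}^JK(\tau_j)\quad\text{if }\gamma\le F^*,\qquad\quad1+2Je^{J/2}K(\tau_1)\quad\text{if }\gamma\le F^*+R^2/2.$$

*Proof.* Let $A$ be a set of states not containing $o$. Iterate $\mu=\mu\Pi$, split the paths at their last visit to $o$, and discard those that never visit it. This shows that the expected number of visits to $A$ before the first return to $o$ is at most $\mu(A)$. Hence the expected number of steps is at most

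$$1+2\sum_{j=1}^J\int_{\{\varphi>\zeta\}}k_j(u)\,du.$$

The first bound follows from $\int k_j=e^{(\gamma-F^*)/\tau_j}K(\tau_j)$. For the second, note that $\varphi(u)>\gamma$ implies

$$k_j(u)\le(\tau_1/\tau_j)^{p/2}k_1(u)\le e^{(j-1)/2}k_1(u),$$

and that $\int k_1\le e^{1/2}K(\tau_1)$. □

The bound in Lemma 3.3 does not depend on how hard the instance is. A hard instance only makes the walks longer. Polynomially many failures are therefore enough to justify raising the lower bound.

## 4 Algorithm and its complexity

Let $0<\epsilon\le R^2$ be a tolerance and $0<\eta<1$ an error probability. Put

$$L=\lceil8p\ln(8pR^2/\epsilon)\rceil,\qquad m=\lceil41L\,(2L+\ln(1/\eta))\rceil.$$

The algorithm is as follows.

```
algorithm tempered_ms
begin
    let (x, y) be the solution of P(x⁰);  z := F(x, y);  γ := z − R²/2;
    while z − γ > ε do begin
        ζ := (γ + z)/2;  J := min{ j | γ + (p + 1)τ_j ≤ ζ };
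        run up to m independent walks with parameters (γ, ζ, J),
            stopping at the first success;
        if a walk has succeeded at a state (j, u) then begin
            let (x, y) be the solution of P(u);  z := F(x, y)
        end
        else γ := γ + τ_J
    end;
    output (x, y)
end;
```

Apart from the workspace of the subproblem solver, it stores $O(n)$ numbers. Like the algorithm of [9], it can be interrupted at any time and then provides an incumbent and a lower bound.

### 4.1 Correctness and upper bound

**Theorem 4.1.** *For every instance of (1), the algorithm* tempered_ms *terminates almost surely. With probability at least $1-\eta$, it maintains $\gamma\le F^*\le z$ throughout and returns an $\epsilon$-optimal solution. For every distribution of $c$, its cost is*

$$O\bigl(L^3(L+\ln(1/\eta))\bigr)\,Q(M_\epsilon),\qquad M_\epsilon=14000\,p^6R^3/\epsilon^2,$$

*where the implied constant is absolute.*

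*Proof.* By (2), initially $\gamma\le F^*\le z\le F^*+R^2/2$. The value $z$ never increases and $\gamma$ is never raised above $\zeta$. Hence $\gamma\le F^*+R^2/2$ at all times.

In each iteration $J\ge2$, so the minimality of $J$ gives

$$\tau_J>\frac{z-\gamma}{2(p+1)(1+1/p)}\ge\frac{z-\gamma}{8p}>\frac{\epsilon}{8p}.$$

It follows that $J\le L$, and that each iteration multiplies $z-\gamma$ by at most $1-1/(8p)$. There are thus at most $L$ iterations. Each ends almost surely by Lemma 3.4.

An iteration can raise $\gamma$ above $F^*$ only if Lemma 3.3 applies and all $m$ walks fail. The probability that this ever happens is at most

$$Le^{-m/(41L)}\le\eta e^{-L}.$$

This proves the assertion on correctness.

We apply the first bound of Lemma 3.4 to iterations that begin with $\gamma\le F^*$, and the second bound to the others. The latter case has probability at most $e^{-L}$. For fixed $c$, the expected number of calls is therefore at most

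$$1+Lm\Bigl(1+2\sum_{j:\,\tau_j>\epsilon/(8p)}K(\tau_j)+2LK(\tau_1)\Bigr).$$

The sum has at most $L$ terms. For each of them, Lemma 3.2 gives $\mathbb EK(\tau_j)\le2Q(M_\epsilon)$. The cost is thus $O(L^2m)\,Q(M_\epsilon)$. □

The concavity of $f$ has not been used. Theorem 4.1 holds for every $f$ such that $f(x)+\|x\|^2/2$ is convex.

### 4.2 Lower bounds for exact and heuristic algorithms

We now turn a convex function $\Psi$ into hard instances. They have one linear variable and the objective function

$$F(x,y)=-\|x\|^2/2-c^{\mathsf T}x+y,\tag{7}$$

so that every call is a linear program. Put $\theta=1/(10p)$. The next proposition applies to all algorithms, reliable or not.

**Proposition 4.2.** *Let $\Psi:\mathbb R^p\to\mathbb R$ be a convex $C^1$ function with gradients in $X$. Let $C\subset\mathbb R^p$ be compact, and let $\kappa,\delta>0$. Suppose that, whenever $c\in C$ and $\|a-c\|\le2\delta$, the function $\Psi$ is $C^2$ near $a$ and*

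$$\nabla^2\Psi(a)\succeq\kappa I,\qquad\|\nabla^2\Psi(a)-\nabla^2\Psi(c)\|\le\theta\kappa.$$

*Let $\epsilon\le\theta\kappa\delta^2/4$. Then there is a random polytope $D\subset X\times\mathbb R$ with the following property. For every $c\in C$, every algorithm and every integer $N\ge0$, the probability of returning an $\epsilon$-optimal solution for (7) within $N$ calls is at most*

$$\frac1{20}+\frac{5(N+1)}{q_\Psi(c)}.$$

*Proof.* For $a,w\in\mathbb R^p$, define

$$x(a)=\nabla\Psi(a),\qquad y(a)=a^{\mathsf T}x(a)-\Psi(a)+\|x(a)\|^2/2,$$

$$B(w,a)=\Psi(w)-\Psi(a)-x(a)^{\mathsf T}(w-a)\ge0.$$

Each $v\in\mathbb R^p$ can be written uniquely as $v=w+x(w)$, where $w$ minimizes $\Psi(w)+\|w-v\|^2/2$. Direct substitution gives

$$F(x(a),y(a))=B(c,a)-\Psi(c),\tag{8}$$

$$\bigl[y(a)-v^{\mathsf T}x(a)\bigr]-\bigl[y(w)-v^{\mathsf T}x(w)\bigr]=B(w,a)+\|x(a)-x(w)\|^2/2.\tag{9}$$

*Step 1 (construction).* Put $h=\kappa\delta^2/4$, and let $C'$ be the closed $\delta$-neighborhood of $C$. Draw a Poisson process on $C'$ with intensity

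$$\frac{4\det(\nabla^2\Psi(a))^{1/2}}{\omega_p(2h)^{p/2}},$$

where $\omega_p$ is the volume of the unit ball. Each point $a$ of the process gives a *spike* $(x(a),y(a)-h)$.

We also choose finitely many deterministic *base points* of the form $(x(a),y(a))$. By the inverse function theorem, the compact set $x(C')$ lies in the interior of $x(\mathbb R^p)$. We can thus choose base points whose $x$-components have $x(C')$ in the interior of their convex hull. For all $v$ outside some bounded set, every possible spike then has a larger value of $y-v^{\mathsf T}x$ than some base point.

For the remaining $v$, the corresponding $w$ is bounded. By uniform continuity, we can add finitely many base points so that, for each such $w$, one of them makes (9) at most $\theta h$. Consequently, for any $v$, a spike can be as good as all base points under $y-v^{\mathsf T}x$ only if

$$B(w,a)+\|x(a)-x(w)\|^2/2\le(1+\theta)h.\tag{10}$$

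Above each base point we add a *top point*, at a common height exceeding that of all base points and possible spikes. Let $D$ be the convex hull of the base points, top points and spikes. No spike minimizes a nonzero linear function over $D$ whose $y$-coefficient is nonpositive.

*Step 2 (what the algorithm must find).* Fix $c\in C$, and call a spike *good* if $B(c,a)<h$. Condition on all other spikes and on the random choices of the algorithm. The good spikes still form a Poisson process with the same intensity. Let $D_0$ be the polytope generated without them. By (8), $F\ge-\Psi(c)$ at every generator of $D_0$.

Run the algorithm on $D_0$ for at most $N$ calls. Scale each objective with positive $y$-coefficient to the form $y-v^{\mathsf T}x$, and record $v$. If the algorithm stops with output $(\hat x,\hat y)$, also record $v=c+\hat x$. We have recorded at most $N+1$ vectors, independently of the good spikes.

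Suppose that no good spike satisfies (10) for any recorded vector. Then each call has the same optimal face on $D$ as on $D_0$, and the two runs agree. For $v=c+\hat x$, the affine function

$$y-v^{\mathsf T}x+\|\hat x\|^2/2=F(x,y)+\|x-\hat x\|^2/2$$

attains its minimum over $D$ at a generator of $D_0$. Hence the output, if feasible, has value at least $-\Psi(c)$.

On the other hand, a spike with $B(c,a)<(1-\theta)h$ makes $F^*<-\Psi(c)-\epsilon$. Success within $N$ calls therefore requires one of two events:

(a) no spike has $B(c,a)<(1-\theta)h$;

(b) some good spike satisfies (10) for a recorded vector.

*Step 3 (probabilities).* Write $A=\nabla^2\Psi(c)$. Within distance $2\delta$ of $c$, we have

$$(1-\theta)A\preceq\nabla^2\Psi\preceq(1+\theta)A.$$

The ellipsoid $(1+\theta)(a-c)^{\mathsf T}A(a-c)<2(1-\theta)h$ lies within distance $\delta$ of $c$, and $B(c,a)<(1-\theta)h$ on it. Its expected number of Poisson points is at least

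$$4(1-\theta)^p(1+\theta)^{-p/2}>3.$$

Thus (a) has probability at most $e^{-3}<1/20$.

If $a\in C'$ and $\|w-a\|\ge\delta$, then $B(w,a)\ge\kappa\delta^2/2=2h$, by the Hessian bound and the convexity of $B(\cdot,a)$. A good spike satisfying (10) therefore has $\|a-c\|<\delta$ and $\|w-a\|<\delta$. The segment $[a,w]$ then lies within distance $2\delta$ of $c$, so

$$\|x(a)-x(w)\|\ge\|A(a-w)\|-\theta\kappa\|a-w\|\ge(1-\theta)\|A(a-w)\|.$$

Hence (10) implies

$$(1-\theta)^2(a-w)^{\mathsf T}(A+A^2)(a-w)\le2(1+\theta)h.$$

For each recorded vector, the expected number of such spikes is at most

$$4\Bigl(\frac{1+\theta}{1-\theta}\Bigr)^p\Bigl(\frac{\det A}{\det(A+A^2)}\Bigr)^{1/2}\le\frac5{q_\Psi(c)}.$$

A union bound over the recorded vectors completes the proof. □

**Theorem 4.3.** *Suppose that $X$ contains a ball of radius $r$. Let $M,\rho>0$ and*

$$0<\epsilon\le10^{-9}p^{-6}\min\{r\rho,\ r^3/(\rho^3M^2)\}.\tag{11}$$

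*Then, for every distribution of $c$ and every $\Psi\in\mathcal F(M)$,*

$$N^*(\epsilon)\ge\frac1{70}\,\mathbb E\bigl[q_\Psi(c)\mathbf 1_{\{\|c\|\le\rho\}}\bigr]-1.$$

*In particular, $N^*(\epsilon)\ge Q(M)/70-1$ if $\|c\|\le\rho$ almost surely.*

*Proof.* Let $\bar x$ be the center of the ball, and put

$$\Psi_0(c)=\max_{\|x-\bar x\|\le r}\bigl\{c^{\mathsf T}x-(\rho/r)\|x-\bar x\|^2\bigr\}.$$

This function is convex and $C^1$, with gradients in $X$. Its Hessian is $(r/2\rho)I$ for $\|c\|<2\rho$. We apply Proposition 4.2 to $\Psi_1=(1-\theta)\Psi+\theta\Psi_0$ with

$$C=\{c\mid\|c\|\le\rho\},\qquad\kappa=\frac{\theta r}{2\rho},\qquad\delta=\min\Bigl\{\frac\rho3,\frac{\theta\kappa}{2M}\Bigr\}.$$

Its hypotheses on the Hessian hold, and (11) implies $\epsilon\le\theta\kappa\delta^2/4$. Moreover, $q_{\Psi_1}\ge(1-\theta)^{p/2}q_\Psi\ge(5/6)q_\Psi$ on $C$.

Fix $c\in C$. The probability of success with fewer than $\lfloor q_\Psi(c)/20\rfloor$ calls is at most $7/20$. A reliable algorithm therefore makes at least that many calls with probability at least $2/3-7/20>0.3$. Its expected number of calls is thus at least $q_\Psi(c)/70-1$. The distribution of $D$ does not depend on $c$, so averaging over $c$ proves the theorem. □

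**Corollary 4.4.** *Suppose that $X$ contains a ball of radius $r$ and that $\|c\|\le\rho$ almost surely. For $0<\epsilon\le R^2$, let $\epsilon'$ be the right-hand side of (11) with $M=M_\epsilon$. Then the cost of* tempered_ms *with tolerance $\epsilon$ and $\eta=1/3$ is*

$$O(L^4)\,Q(M_\epsilon)=O(L^4)\,\bigl(N^*(\epsilon')+1\bigr).$$

Here $1/\epsilon'$ is polynomially bounded in $1/\epsilon,p,R,1/r,\rho$ and $1/\rho$. The change of tolerance matters when $Q(M)$ keeps growing with $M$, as it does for a deterministic $c$. It is not needed in Corollary 5.2 below.

## 5 Results for specific distributions

A change of variables bounds $Q$ from above.

**Lemma 5.1.** *Suppose that $c$ has a density $\lambda$. If $\bar\lambda$ is measurable and $\lambda(v-x)\le\bar\lambda(v)$ for all $v\in\mathbb R^p$ and $x\in X$, then $Q^2\le\int\bar\lambda$. In particular, if $c$ is uniform on a convex body $Y$, then*

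$$Q\le\sqrt{\operatorname{vol}(X+Y)/\operatorname{vol}(Y)}.$$

*Proof.* For $\Psi\in\mathcal F(M)$, the map $c\mapsto c+\nabla\Psi(c)$ is injective and has Jacobian determinant $q_\Psi(c)^2$. Hence

$$(\mathbb Eq_\Psi)^2\le\int\lambda(c)q_\Psi(c)^2dc\le\int\bar\lambda(c+\nabla\Psi(c))\,q_\Psi(c)^2dc\le\int\bar\lambda.$$

For the uniform distribution, take $\bar\lambda=\mathbf 1_{X+Y}/\operatorname{vol}(Y)$. □

When the range of $c$ has the same shape as $X$, we obtain the exact base of the exponential.

**Corollary 5.2.** *Suppose that $X$ contains a ball of radius $r$ and that $c$ is uniform on $\sigma X$, where $\sigma>0$.*

(i) *For $0<\epsilon\le R^2$ and fixed $\eta$, the cost of* tempered_ms *is $O(L^4)(1+1/\sigma)^{p/2}$.*

(ii) *Let $\epsilon\le\sigma r^2/(36000p^3)$. For every algorithm that makes at most $(1+1/\sigma)^{p/2}/20-1$ calls, there is a fixed polytope $D$ on which it finds an $\epsilon$-optimal solution for (7) with probability at most $2/5$. The probability is over $c$ and the choices of the algorithm.*

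*Proof.* Part (i) follows from Theorem 4.1 and Lemma 5.1, because $X+\sigma X=(1+\sigma)X$.

For (ii), let $\bar x$ be the center of the ball, and put

$$\Psi(c)=\max_{x\in X}\{c^{\mathsf T}x-\sigma\|x\|^2/2\},\qquad C=\sigma\bigl((1-\theta)X+\theta\bar x\bigr).$$

The Hessian of $\Psi$ is $I/\sigma$ in the interior of $\sigma X$, and the $\theta\sigma r$-neighborhood of $C$ lies in $\sigma X$. Proposition 4.2 thus applies with $\kappa=1/\sigma$ and $\delta=\theta\sigma r/3$. Since $\Pr(c\in C)=(1-\theta)^p\ge9/10$, the success probability averaged over $D$ is at most $1/10+1/20+1/4=2/5$. □

In this model, giving up reliability and allowing unlimited memory together save at most a polynomial factor. The number of calls is subexponential in $p$ when $\sigma\to\infty$, and polynomial when $\sigma\ge p/\ln p$, provided that $\ln(R^2/\epsilon)$ is polynomial in $p$.

We turn next to Gaussian costs. Let $w(X)=\mathbb E\max_{x\in X}\xi^{\mathsf T}x$ be the Gaussian width of $X$.

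**Corollary 5.3.** *Let $c=\sigma\xi$ and $b=w(X)/(2\sigma)$. For every $M\ge R\sqrt b/\sigma^2$,*

$$b-(R/\sigma)\sqrt b-1/2\ \le\ \ln Q(M)\ \le\ \ln Q\ \le\ b.$$

*Proof.* The inequality for the Wills functional [17] states that, for every compact $S\subset\mathbb R^p$,

$$\mathbb E\exp\max_{x\in S}\bigl(\xi^{\mathsf T}x-\|x\|^2/2\bigr)\le e^{w(S)}.$$

For $S=X/\sigma$, the left-hand side equals $\int\max_{x\in X}n_{\sigma^2}(v-x)\,dv$. Lemma 5.1 gives the upper bound.

For the lower bound, we may translate $X$ so that $0\in X$. Put $\beta=2\sigma\sqrt b/R$ and $s=\sigma^2/w(X)$. Let $\Psi$ be the convolution of $n_{s^2}$ with the function

$$c\mapsto\max_{x\in X}\{c^{\mathsf T}x-\beta\|x\|^2/2\}.$$

Then $0\preceq\nabla^2\Psi\preceq I/\beta$, and the Hessian is Lipschitz with constant $1/(\beta s)=R\sqrt b/\sigma^2$. Gaussian integration by parts and convexity give

$$\sigma^2\,\mathbb E\operatorname{tr}\nabla^2\Psi(c)=\mathbb E\,c^{\mathsf T}\nabla\Psi(c)\ge\mathbb E\Psi(c)-\Psi(0)\ge(\sigma-s)w(X)-\beta R^2/2.$$

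We have $\ln(1+a)\ge a\beta/(1+\beta)$ for $0\le a\le1/\beta$. By Jensen's inequality,

$$\ln\mathbb Eq_\Psi\ge\frac\beta{1+\beta}\Bigl(b-\frac{\beta R^2}{4\sigma^2}-\frac12\Bigr)\ge b-\frac b\beta-\frac{\beta R^2}{4\sigma^2}-\frac12.$$

Substituting $\beta$ proves the claim. □

The constant $1/2$ in the exponent $w(X)/(2\sigma)$ is thus sharp for every convex body with $b\gg1+R^2/\sigma^2$. Theorem 4.3 applies although $c$ is unbounded. Indeed, $q_\Psi\le(1+1/\beta)^{p/2}$, so a radius $\rho$ with $\Pr(\|c\|>\rho)\le(1+1/\beta)^{-p/2}$ reduces the mean by at most one.

Our last example is closest to the experiments of [9].

**Corollary 5.4.** *Let $X=\{x\ge0\mid\sum_ix_i\le1\}$, and let $c$ be uniform on an axis-parallel cube of side $\sigma$. Then $\ln Q\le\sqrt{p/\sigma}$. If $\sigma\ge1/p$ and $M\ge12p/\sigma$, then*

$$\ln Q(M)\ge\tfrac1{50}\sqrt{p/\sigma}-2.$$

*Proof.* We may take the cube to be $Y=[-\sigma,0]^p$. The projection of $X$ onto any $k$ coordinates has volume $1/k!$. Adding the edges of the cube one at a time, we get

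$$\frac{\operatorname{vol}(X+Y)}{\operatorname{vol}(Y)}=\sum_{k=0}^p\binom pk\frac{\sigma^{-k}}{k!}\le\sum_{k\ge0}\frac{(p/\sigma)^k}{(k!)^2}\le e^{2\sqrt{p/\sigma}}.$$

This gives the upper bound.

For the lower bound, put

$$s=\tfrac12\sqrt{\sigma/p},\qquad S=s\sum_ie^{c_i/s},\qquad\Psi(c)=s\ln(1+S).$$

The gradient $x=\nabla\Psi(c)$ lies in $X$. Also, $s^2\nabla^3\Psi$ is the third central moment of a random vertex of $X$. Hence $\Psi\in\mathcal F(3/s^2)=\mathcal F(12p/\sigma)$. By the Cauchy–Schwarz inequality,

$$\nabla^2\Psi(c)=\frac{\operatorname{diag}(x)-xx^{\mathsf T}}s\succeq\frac{\operatorname{diag}(e^{c_i/s})}{(1+S)^2}.$$

Since $\mathbb ES\le ps^2/\sigma=1/4$, we have $S\le1$ with probability at least $3/4$. The number of indices with $c_i\ge-s$ is binomial with mean $\frac12\sqrt{p/\sigma}$. It is at least $k=\lfloor\frac12\sqrt{p/\sigma}\rfloor$ with probability at least $1/2$. Therefore $\mathbb Eq_\Psi\ge\frac14(1+1/(4e))^{k/2}$, which implies the stated bound. □

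In the test problem (12) of [9], the Hessian has norm at most $3$, and the linear costs of the nonlinear variables are uniform on a unit cube. Suppose that the constraints imply $\sum_ix_i\le\ell$. This holds, for example, if every column has mean at least $1/\ell$ over the randomly generated rows. After normalizing the curvature, the volume ratio is that of Corollary 5.4 with $\sigma=1/(3\ell)$. For any such constraints and fixed $\eta$, tempered_ms therefore solves the problem to tolerance $\epsilon$ with $O(L^4)\,e^{\sqrt{3\ell p}}$ convex quadratic programs in expectation.

## 6 Conclusion

We have characterized the oracle complexity of concave minimization with bounded curvature, for every convex body $X$ and every boundedly supported distribution of the linear costs. The characterization holds up to a polynomial factor and a polynomial change of the tolerance. One multistart algorithm attains it with linear memory, so the list of unfathomed cells is unnecessary in this model. For costs uniform on a multiple of $X$ and small tolerances, the complexity is $(1+1/\sigma)^{p/2}$ up to a polynomial factor, and heuristics obey the same lower bound.

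Three issues remain open. First, the lower bound $\gamma$ maintained by the algorithm is valid only with high probability, and we do not know whether a deterministic algorithm can match both the cost and the memory. Second, we have not determined the complexity for concave functions without a curvature bound. Third, the factor $L^4$ has not been optimized, and the practical performance of the algorithm has yet to be tested.
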